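# Guilt by Association? Which Autoencoder Local Minima a VAE Actually Inherits

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian VAE with an affine decoder has no bad local minima. Dai, Wang and Wipf showed that an arbitrarily small nonlinearity can create one, and argued that VAEs inherit the bad minima of the underlying deterministic autoencoder (AE). We ask *which* local minima a uniformly small nonlinearity can create, and we determine them. For the AE, any weights and any codes can be approached by local minima. For a one-layer VAE, the only possibility is probabilistic PCA fitted to a subset of the output coordinates. Every subset occurs for generic data, and total posterior collapse is the empty subset. At arbitrary depth the only possibility is probabilistic PCA within a subspace, and two layers already realize every subspace. Finally, with at least two latent dimensions, gradient flow on the one-layer VAE avoids its bad minima from almost every start, while the matching AE can remain stuck at its initialization.

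## 1 Introduction

The variational autoencoder (VAE) (Kingma and Welling, 2014; Rezende et al., 2014) explains continuous data $x\in\mathbb R^d$ through a latent vector $z\sim\mathcal N(0,I_\kappa)$ and a decoder distribution $\mathcal N(f(z),\gamma I)$. Each training point $x^{(i)}$, $i=1,\dots,n$, receives an encoder distribution $q_i=\mathcal N(\mu_i,\operatorname{diag}[\sigma_i]^2)$. Up to constants, the negative variational bound is

$$
\mathcal L=\frac{D}{\gamma}+d\log\gamma+\frac1n\sum_{i,k}\left(\mu_{ik}^2+\sigma_{ik}^2-1-\log\sigma_{ik}^2\right),\qquad D=\mathbb E\|x-f(z)\|^2. \tag{1}
$$

Here $\mathbb E$ averages over a uniform index $i$, with $x=x^{(i)}$ and $z\sim q_i$. As in Dai et al. (2019), $\gamma$ is learned and the encoder moments are free parameters. The corresponding autoencoder (AE) minimizes $\frac1n\sum_i\|x^{(i)}-f(z^{(i)})\|^2$ over the decoder and the codes $z^{(i)}$.

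When $f$ is affine, every local minimum of (1) is global. Dai et al. (2019) pass the linear map through the soft threshold $\pi_\alpha(u)=\operatorname{sign}(u)(|u|-\alpha)_+$, which is within $\alpha$ of the identity. For each $\alpha>0$ they exhibit data for which total posterior collapse is then a bad local minimum. They go on to blame the AE for such failures, on the premise that a trained VAE typically reconstructs no better than the trained AE.

This leaves a basic question. *A small nonlinearity can create a collapsed minimum, but what else can it create, and is the answer the same for the VAE and the AE?* Our contributions are as follows.

- In Section 4 we prove that the local minima of a nearly affine one-layer VAE lie near solutions that ignore some output coordinates and model the rest optimally. A single smooth activation realizes all of them.
- In Section 5 we give the corresponding classification at arbitrary depth. A second layer turns this finite list into a continuum, including bad minima with no collapsed dimension.
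- In Section 6 we prove that the AE obeys no such restriction, and that training can reverse the presumed ordering of AE and VAE errors by an arbitrarily large factor.

Section 2 reviews earlier work, Section 3 fixes terminology, and Section 7 concludes. All proofs are in the appendices.

## 2 Recent Work on VAE Local Minima

Affine decoders are well understood. The VAE then recovers probabilistic PCA (Tipping and Bishop, 1999) without spurious minima (Dai et al., 2018; Lucas et al., 2019). Collapse thresholds for such decoders are derived by Wang and Ziyin (2022) and, for general likelihoods and priors, by Doutsas and Figliuzzi (2026).

For nonlinear decoders, Rolinek et al. (2019) analyze a linearized surrogate objective. Li et al. (2025) and Li (2026) test the stability of totally and partially collapsed states in function space. Like the example of Dai et al. (2019), these results do not list the local minima of (1) for a nonlinear network. For deterministic networks, Yun et al. (2019) show that slight nonlinearities create spurious minima.

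The idea that a VAE can smooth away the minima of a deterministic model is due to Dai et al. (2018), and is developed by Wipf (2023) and Lu et al. (2025). In their theorems on this point the decoder mean is linear, and the removed minima come from a sparsity penalty. Ours come from the decoder nonlinearity itself.

In optimization, Jin et al. (2018) use Gaussian smoothing to escape the minima created by a uniformly small perturbation, and we use the same derivative estimate. They choose the noise level and perturb every parameter. A VAE perturbs only its $\kappa$ latent coordinates, and it learns its noise level. The first difference produces the minima that we classify. The second requires a proof that the noise does not vanish.

## 3 Taxonomy of Traps

Throughout, the data are centered and their covariance $C=\frac1n\sum_i x^{(i)}x^{(i)\top}$ has rank greater than $\kappa$. Thus the PCA error $\tau$, the sum of all but the $\kappa$ largest eigenvalues of $C$, is positive. We write $W_j$ for the rows of a matrix $W$, $w_k$ for its columns, and $\|W\|$ for its Frobenius norm.

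A measurable decoder is *$\alpha$-affine*, with affine part $(W,b)$, if $\|f(z)-Wz-b\|_\infty\le\alpha$ for all $z$. The *configuration* of the VAE is then

$$\xi=(W,b,\log\gamma,\mu,\log\sigma),$$

and $\mathcal L_0(\xi)$ denotes (1) with $f$ replaced by $Wz+b$. A configuration is a *trap* for a class of decoders if it is a limit of configurations of local minima whose decoders are $\alpha$-affine with $\alpha\to0$. Local minima are always taken with respect to all parameters.

For a subspace $\mathcal V\subseteq\mathbb R^d$ with orthogonal projector $P$, let $\lambda_1^{\mathcal V}\ge\lambda_2^{\mathcal V}\ge\cdots$ be the eigenvalues of $PCP$. Let $\gamma_{\mathcal V}>0$ solve

$$
d\gamma+\sum_{k\le\kappa}(\lambda_k^{\mathcal V}-\gamma)_+=\operatorname{tr}C. \tag{2}
$$

The solution is unique because $d>\kappa$ makes the left side strictly increasing. Let $\mathcal M_{\mathcal V}$ consist of the configurations with $\gamma=\gamma_{\mathcal V}$ and, up to the order of the columns,

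$$
w_k=(\lambda_k^{\mathcal V}-\gamma)_+^{1/2}\,v_k, \tag{3}
$$

$$
b=0,\qquad \mu_i=(W^\top W+\gamma I)^{-1}W^\top x^{(i)},\qquad \sigma_{ik}^2=\frac{\gamma}{\gamma+\|w_k\|^2}. \tag{4}
$$

Here the $v_k$ are corresponding orthonormal eigenvectors of $PCP$. These configurations are the best affine VAEs with $\operatorname{range}W\subseteq\mathcal V$ (Appendix A). We write $\mathcal M_S$ when $\mathcal V$ is spanned by the coordinates in $S\subseteq[d]=\{1,\dots,d\}$.

We distinguish four nested categories.

(i) **Optimal:** $\xi\in\mathcal M_{[d]}$. This is ordinary probabilistic PCA, with $D=d\tau/(d-\kappa)$.

(ii) **Optimal on a set of outputs:** $\xi\in\mathcal M_S$ for some $S$. Outputs outside $S$ are replaced by their mean. The case $S=\emptyset$ is total posterior collapse, with $\gamma=\bar\gamma:=\operatorname{tr}C/d$.

(iii) **Optimal within a subspace:** $\xi\in\mathcal M_{\mathcal V}$ for some $\mathcal V$.

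(iv) **Arbitrary:** the weights and codes need bear no relation to the data.

Some statements assume that $C$ is *generic*. By this we mean that $Cv$ has no zero entry whenever $v$ is an eigenvector of a principal submatrix $C_{SS}$, padded with zeros. Almost every $C$ is generic, because $(Cv)_j=0$ forces the nontrivial polynomial $\det[c,C_{SS}c,\dots,C_{SS}^{|S|-1}c]$, with $c=C_{Sj}$, to vanish. For generic $C$, every $C_{SS}$ has simple eigenvalues. Hence $\mathcal M_S$ is a single point up to signs and permutations of the latent coordinates.

## 4 Insights from Single-Layer Decoders

Consider the decoder

$$
f(z)=\pi(Wz)+b,\qquad \sup_u|\pi(u)-u|\le\alpha, \tag{5}
$$

where $\pi$ acts coordinatewise. The soft threshold is one example, but we assume only that $\pi$ is measurable. We also allow the variant $\pi(Wz+c)+b$ with a trainable *input bias* $c$.

**Proposition 1.** *There are constants $\alpha_0,c_0,K,\nu>0$, depending only on the data and $\kappa$, with the following property. For any decoder (5) with $\alpha\le\alpha_0$, every local minimum of (1) with $\|W\|\le c_0/\alpha$ has its configuration within $K\alpha^\nu$ of $\mathcal M_S$ for some $S\subseteq[d]$. With an input bias, this holds for every local minimum, with no bound on $W$.*

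Thus all traps belong to category (ii), however wildly $\pi$ oscillates. In particular, such a local minimum is close to the PCA solution as soon as every row of $W$ has norm above $K\alpha^\nu$.

The KL term is responsible for this. To settle into a narrow well of the AE loss, the encoder would have to shrink its variance. The term $-\log\sigma_{ik}^2$ resists with a constant force in $\log\sigma_{ik}$, while the perturbation exerts a force of $O(\alpha)$ at every scale. The noise therefore survives. It smooths output $j$ in every direction of $W_j$, unless that row is itself nearly zero.

Every exception left open by this argument does occur. For $0<\alpha\le\frac12$, let $s$ be a smooth nondecreasing staircase that equals the integer $k$ whenever $|u-k|\le(1-\alpha)/2$. Fix a smooth odd function $\phi\not\equiv0$, supported on $1\le|u|\le2$, with $0\le\phi\le\frac12$ for $u>0$. Then

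$$
\rho_\alpha(u)=\alpha^2s(u/\alpha^2)+\alpha\,\phi(u/\alpha^2) \tag{6}
$$

is within $\alpha$ of the identity and does not depend on the data.

**Proposition 2.** *Let $C$ be generic. For every $S\subseteq[d]$, each point of $\mathcal M_S$ is a limit, as $\alpha\to0$, of local minima of the VAE with decoder $\rho_\alpha(Wz)+b$. At least $2^{d-1}$ of the sets $\mathcal M_S$ are distinct, and all but $\mathcal M_{[d]}$ are suboptimal.*

Hence, for generic data, the traps of (5) are exactly category (ii). The collapsed minimum of Dai et al. (2019) is the extreme member of an exponentially large family, whose common feature is discarded *outputs*. Latent dimensions collapse as a by-product, whenever fewer than $\kappa$ eigenvalues of $C_{SS}$ exceed the noise level in (2).

The soft threshold itself can create very few or very many of these traps.

**Proposition 3.** *Let $\kappa=1$ and $f(z)=\pi_\alpha(Wz)+b$. Total collapse is a local minimum for every data set and every $\alpha>0$. Moreover:*

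*(a) If each data point has all entries positive or all entries negative, the traps are exactly $\mathcal M_{[d]}\cup\mathcal M_\emptyset$.*

*(b) Suppose the data consist of $N$ copies of each of $\pm\mathbf 1$, together with the $2d$ outliers $\pm(Me_k-\mathbf 1)$, where $N>2M>4d$. Then every point of every $\mathcal M_S$ is a trap, and $2^d-d$ of these sets are distinct.*

Part (a) covers noisy versions of the two-point example of Dai et al. (2019). For such data, the bad trap that they found is the only one.

## 5 Extending to Deep Architectures

### 5.1 From Subsets to Subspaces

Now let $f(z)=h_\omega(Uz)+b$, where $U$ and $b$ are trainable and $h_\omega$ is any network. An input bias now means that $Uz$ is replaced by $Uz+c$. We require only that the decoder as a whole be nearly affine at the local minimum in question.

**Proposition 4.** *There are constants $\alpha_0,c_0,K,\nu>0$, depending only on the data and $\kappa$, with the following property. Suppose the decoder at a local minimum of (1) is $\alpha$-affine with $\alpha\le\alpha_0$. Suppose also that $\|W\|\le c_0/\alpha$ or that there is an input bias. Then the configuration is within $K\alpha^\nu$ of $\mathcal M_{\mathcal V}$ for some subspace $\mathcal V$.*

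The constants do not depend on depth or width. Whatever its architecture, a nearly affine VAE can make only one kind of mistake, which is to select the wrong subspace.

Call a subspace $\mathcal V$ of dimension $m$, with $1\le m\le\kappa$, *saturated* if $\lambda_m^{\mathcal V}>\gamma_{\mathcal V}$. Every category (iii) configuration with $W\ne0$ belongs to $\mathcal M_{\operatorname{range}W}$, and its range is saturated. It therefore suffices to consider these subspaces.

**Proposition 5.** *Let $C$ be generic, let $\mathcal V$ be saturated of dimension $m$, and let $\varepsilon>0$. There are smooth activations $\pi^{(1)},\pi^{(2)}$, within $\varepsilon$ of the identity, such that the VAE with decoder*

$$
f(z)=\pi^{(2)}\big(V\pi^{(1)}(Uz)\big)+b,\qquad U\in\mathbb R^{m\times\kappa},\quad V\in\mathbb R^{d\times m},
$$

*has a local minimum whose decoder is $\varepsilon$-affine and whose configuration is within $\varepsilon$ of $\mathcal M_{\mathcal V}$.*

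The second layer behaves differently because its input need not be Gaussian. Short flat pieces in the first activation turn part of the encoder noise into point masses. On those masses the second layer is as unprotected as an AE.

### 5.2 Practical Implications

Propositions 1 and 5 give a precise sense in which depth makes the VAE loss surface worse, as Dai et al. (2019) contend. Generically there are finitely many traps with one layer, and a continuum with two.

The new traps need not involve collapse, however. All $\kappa$-dimensional subspaces near the principal one are saturated. They give traps whose errors fill an interval and whose latent dimensions are all active. A histogram of encoder variances would show no sign of collapse at these minima. In the one-layer model, it is the row norms of $W$ that identify every bad trap.

## 6 Assessment of Training Dynamics

We now compare the two models under gradient flow. For the VAE we use the coordinates $\xi$.

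**Proposition 6.**

*(a) Let $\kappa\ge2$ and let $C$ be generic. For almost every initial configuration and every $\varepsilon>0$, there is an $\alpha_0>0$ with the following property. For every decoder (5) with $\alpha\le\alpha_0$, the gradient flow of (1) exists for all time and eventually remains within $\varepsilon$ of $\mathcal M_{[d]}$.*

*(b) Give the AE the decoder $\rho_\alpha(Wz)+b$, and draw the initial $W$ and codes from any fixed joint density. With probability tending to one as $\alpha\to0$, gradient flow moves only $b$ and converges to a local minimum.*

By (b), any weights and codes are a limit of AE local minima, so the AE exhibits all of category (iv). These particular minima are plateaus, but Appendix E shows that they can also be made strict in the pre-activations.

Now train both models with the activation $\rho_\alpha$ from a random start, and let $\alpha\to0$. The final errors are

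$$
\text{VAE: }\ \frac{d}{d-\kappa}\,\tau,\qquad\qquad \text{AE: }\ \frac1n\sum_i\big\|x^{(i)}-W(z^{(i)}-\bar z)\big\|^2,
$$

where $W$ and the codes have their initial values and $\bar z$ is the mean code. If the initial law is invariant under $W\mapsto-W$, the AE error is at least $\operatorname{tr}C$ with probability at least $\frac12$.

The ratio $\operatorname{tr}C/\tau$ can be arbitrarily large. The ordering observed by Dai et al. (2019, Eq. 8) can therefore fail by any factor, already for nearly affine one-layer decoders. Our activation is deliberately hostile to the AE, so this does not conflict with their experiments. Part (a), however, holds for every activation close to the identity.

## 7 Discussion

For nearly affine decoders, the question of what a VAE inherits has a three-part answer.

1. It does not inherit bad codes. At any depth, the encoder, the scales and the noise level are optimal for the subspace in use.
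2. With one layer, it can select a wrong subspace only by discarding outputs. With $\kappa\ge2$, gradient flow avoids even this.
3. With two layers, it can be trapped in any subspace.

These results have limits. The constants depend on the data set, including its size, and are not explicit. Without an input bias, minima with $\|W\|>c_0/\alpha$ are not classified. The encoder is unrestricted, and Proposition 6 uses exact expectations rather than sampled gradients. We make no claim about decoders that are far from affine.

## Appendix A: Affine Decoders

The following lemma adapts the known affine analysis (Tipping and Bishop, 1999; Dai et al., 2018; Lucas et al., 2019) to a subspace constraint. A point is *second-order stationary* if its gradient vanishes and its Hessian is positive semidefinite.

**Lemma 1.** *The function $\mathcal L_0$ has compact sublevel sets. On $\{\operatorname{range}W\subseteq\mathcal V\}$, its second-order stationary points and its global minimizers both coincide with $\mathcal M_{\mathcal V}$.*

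*Proof.* An affine decoder has $D\ge\tau$. A bound on $\mathcal L_0$ therefore bounds $\log\gamma$, $D$, $\mu$ and $\log\sigma$. Since $D\ge\frac1n\sum_{i,k}\sigma_{ik}^2\|w_k\|^2$, it also bounds $W$, and then $b$.

Take a second-order stationary point. For fixed $(W,\gamma)$ the energy is strictly convex in $(b,\mu,\log\sigma)$, with minimizer (4). Substituting (4), we find that $W$ is second-order stationary for

$$
F(W)=\operatorname{tr}\big[C'(WW^\top+\gamma I)^{-1}\big]+\sum_k\log\ell_k,\qquad C'=PCP,\quad \ell_k=\gamma+\|w_k\|^2.
$$

Rotate columns $k$ and $l$ into each other by an angle $t$. Put $a=(\ell_k-\ell_l)/2$ and $c=w_k^\top w_l$. Up to a constant, $F$ becomes

$$\log\big[(\ell_k+\ell_l)^2/4-(a\cos2t+c\sin2t)^2\big].$$

If $c\ne0$, stationarity forces $a=0$, and the second derivative is then negative. So the columns are orthogonal, and $\nabla F=0$ reads $C'w_k=\ell_kw_k$.

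Let $v\in\mathcal V$ be a unit eigenvector of $C'$ orthogonal to all the columns, with eigenvalue $\lambda$.

- If $w_k\ne0$, turning it toward $v$ changes $F$ by $(\ell_k-\lambda)(\gamma^{-1}-\ell_k^{-1})\sin^2t$.
- If $w_k=0$, replacing it by $tv$ changes $F$ by $(\gamma-\lambda)t^2/\gamma^2+O(t^4)$.

In both cases $\lambda\le\ell_k$, which gives (3). Direct substitution gives $D=\operatorname{tr}C-\|W\|^2$, so the stationarity condition $D=d\gamma$ is (2).

Finally, a global minimizer exists and is second-order stationary, and all points of $\mathcal M_{\mathcal V}$ have the same energy. ∎

## Appendix B: Proof of Propositions 1 and 4

We use a standard *smoothing estimate*. Let $\epsilon$ be standard Gaussian and let $p$ be measurable with polynomial growth. Then

$$(v,B)\mapsto E\,p(\epsilon+v+B\epsilon)$$

is smooth near $(0,0)$, and its first and second derivatives at $(0,0)$ are $O(\|p(\epsilon)\|_{L^2})$. Indeed, differentiating the Gaussian density expresses each derivative as $E[p(\epsilon)H(\epsilon)]$ for a fixed polynomial $H$.

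Implied constants in this appendix depend only on the data and $\kappa$.

### B.1 The Encoder Noise Survives

**Lemma 2.** *Under the hypotheses of Proposition 4, with $\alpha_0$ and $c_0$ small enough, the configuration lies in a compact set $\mathcal K$ that depends only on the data and $\kappa$.*

*Proof.* Put $r=x-b-Wz$, $D_0=\mathbb E\|r\|^2$, $\bar r=\mathbb Er$, $\bar\mu=\mathbb Ez$ and $\ell_k=\gamma+\|w_k\|^2$.

Stationarity in the output bias gives $\|\bar r\|\le\alpha\sqrt d$. Stationarity in $\gamma$ gives $D=d\gamma$. Since $D_0\ge\tau$ and $|\sqrt D-\sqrt{D_0}|\le\alpha\sqrt d$, the variance $\gamma$ is comparable to $D_0$ and bounded below.

Let $p_i(z)=\|x^{(i)}-f(z)\|^2-\|x^{(i)}-b-Wz\|^2$. Then

$$
\|p_i\|_{L^2(q_i)}\le2\alpha\sqrt{dnD_0}+d\alpha^2=O(\alpha\sqrt\gamma).
$$

Suppose a variation changes the input of $f$ for point $i$ to

$$\mu_i+\operatorname{diag}[\sigma_i]\big(\epsilon+t(v_i+B_i\epsilon)\big).$$

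The smoothing estimate then gives, at $t=0$,

$$
\frac{\mathrm d}{\mathrm dt}(D-D_0)=O\Big(\alpha\sqrt\gamma\,\max_i(\|v_i\|+\|B_i\|)\Big). \tag{7}
$$

Since $U$ is trainable, we may replace $f(z)$ by $f(Az)$ for any $A$ near $I$. We apply stationarity to five variations.

*Step 1: rescale one latent coordinate.* Multiply $\mu_{ik}$ and $\sigma_{ik}$ by $e^t$ for all $i$, and compensate with a diagonal $A$. This leaves $D$ unchanged, so the KL term gives

$$
\mathbb Ez_k^2=1. \tag{8}
$$

This identity is well known (e.g., Damm et al., 2023). It bounds $|\mu_{ik}|$ and $\sigma_{ik}$ above.

*Step 2: rescale one variance.* Multiply a single $\sigma_{ik}$ by $1+t$. By (7),

$$
\sigma_{ik}^2=(1+O(\alpha))\,\gamma/\ell_k. \tag{9}
$$

*Step 3: shear.* Take $k\ne l$, ordered so that $\ell_l\ge\ell_k$. Use $A=I+te_ke_l^\top$ and replace each $\mu_i$ by $A^{-1}\mu_i$. The input of $f$ changes by $t\sigma_{il}\epsilon_le_k$. Thus $v_i=0$, and $\|B_i\|=\sigma_{il}/\sigma_{ik}=O(1)$ by (9) and our ordering. Stationarity gives

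$$
\mathbb E[z_kz_l]=\frac{w_k^\top w_l}{n\gamma}\sum_i\sigma_{il}^2+O(\alpha).
$$

Therefore $(w_k^\top w_l)\,\mathbb E[z_kz_l]\ge-O(\alpha)\|W\|^2$. Summing over pairs and using (8),

$$
\mathbb E\|Wz\|^2\ge(1-O(\alpha))\|W\|^2. \tag{10}
$$

*Step 4: translate.* With an input bias, a common shift of the $\mu_i$ can be compensated exactly, so $\bar\mu=0$. Otherwise, add $te_k$ to every $\mu_i$, so that $v_i=e_k/\sigma_{ik}$. Then (7) and (9) give

$$\gamma\bar\mu_k=w_k^\top\bar r+O(\alpha\sqrt{\ell_k}),$$

whence $\|\bar\mu\|=O(\alpha+\alpha\|W\|)$. In either case $\|\bar\mu\|\le\frac12$ when $\alpha_0$ and $c_0$ are small. With (10), this yields

$$
\mathbb E\|W(z-\bar\mu)\|^2\ge\tfrac12\|W\|^2. \tag{11}
$$

*Step 5: dilate the decoder.* Take $A=(1+t)I$ with the encoder fixed. Now $v_{ik}=\mu_{ik}/\sigma_{ik}$ and $B_i=I$, so

$$
\mathbb E[r^\top Wz]=O\big(\alpha(\sqrt\gamma+\|W\|)\big).
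$$

Write $r=x+\bar r-W(z-\bar\mu)$. By (8), this shows that $\sqrt\gamma=O(1+\|W\|)$ and that

$$\mathbb E[r^\top Wz]=O(\|W\|)-\mathbb E\|W(z-\bar\mu)\|^2.$$

Combining with (11) gives $\|W\|^2=O(1+\|W\|)$, so $W$ is bounded. Hence $\gamma$ and $b=-\bar r-W\bar\mu$ are bounded, and (9) bounds $\sigma$ below. ∎

### B.2 Passing to the Affine Energy

Decoder (5) is a special case of the decoders in Proposition 4, so Lemma 2 applies to both propositions. Enlarge $\mathcal K$ to a box containing $\mathcal M_\emptyset$.

Let $\zeta$ collect a matrix $\Delta$ and increments of $(b,\log\gamma,\mu,\log\sigma)$. The matrix acts as follows.

- For Proposition 4, replace $f(z)$ by $f((I+\Delta)z)$, so that $W$ becomes $W+W\Delta$.
- For Proposition 1, replace each row $W_j$ by $W_j+\|W_j\|\Delta_j$.

We claim that the gradient and Hessian of $\mathcal L-\mathcal L_0$ in $\zeta$, at $\zeta=0$, are $O(\alpha)$ uniformly on $\mathcal K$. With $\psi(z)=f(z)-Wz-b$, the difference is

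$$\mathcal L-\mathcal L_0=\gamma^{-1}\,\mathbb E\big[\|\psi\|^2-2r^\top\psi\big].$$

The integrand is affine in $b$, with coefficients of size $O(\alpha(1+\|z\|))$.

In the first case the claim is the smoothing estimate, since $\sigma$ is bounded below.

In the second case, treat each output $j$ separately. If $W_j=0$, its term does not depend on $z$ or $\Delta$. Otherwise it depends on them only through the scalar $(W_j/\|W_j\|+\Delta_j)z$. Under $q_i$ this scalar is Gaussian. At $\zeta=0$ its standard deviation is bounded below, and its mean and standard deviation have bounded derivatives. The one-dimensional smoothing estimate proves the claim, however small $\|W_j\|$ is.

Define

$$
\Gamma(\xi)=\|\nabla_\zeta\mathcal L_0\|+\big(-\lambda_{\min}(\nabla^2_\zeta\mathcal L_0)\big)_+.
$$

By the claim, $\Gamma(\xi)=O(\alpha)$ at a local minimum.

Suppose $\Gamma(\xi)=0$. In the first case, the matrices $W\Delta$ are all the matrices with range in $\operatorname{range}W$, so Lemma 1 gives $\xi\in\mathcal M_{\operatorname{range}W}$. In the second case, Lemma 1 gives $\xi\in\mathcal M_S$ with $S=\{j:W_j\ne0\}$.

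In the variables $(W,b,\gamma,\mu,\sigma)$, the function $\Gamma$ is continuous and semialgebraic, because the logarithms disappear on differentiation. We use Łojasiewicz's inequality (Bochnak et al., 1998, Corollary 2.6.7): if $g,h$ are continuous semialgebraic functions on a compact semialgebraic set, and $h$ vanishes wherever $g$ does, then $|h|\le K|g|^\nu$ for some $K,\nu>0$. Taking $g=\Gamma$, and $h$ the distance to its zero set in $\mathcal K$, proves both propositions. ∎

## Appendix C: Proof of Propositions 2 and 3

### C.1 Two Ways to Produce a Local Minimum

The first lemma extends the collapsed minimum of Dai et al. (2019) to all data, by a different argument.

**Lemma 3.** *If $\pi$ in (5) vanishes near $0$, then total collapse is a local minimum.*

*Proof.* Let $\eta=\max_{i,k}\{|\mu_{ik}|,|\log\sigma_{ik}|\}\le1$. The KL term in (1) is at least $c\eta^2$ for some $c>0$.

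The conditional mean $\hat x(z)=\mathbb E[x\mid z]$ is a softmax average of the data. Its logits are the log-densities of the $q_i$ relative to the prior, which are $O(\eta(1+\|z\|^2))$. Softmax is Lipschitz and the data are centered, so $\|\hat x(z)\|=O(\eta(1+\|z\|^2))$.

For any $T$, the decoder is constant on $\Omega=\{\|z\|\le T\}$ once $W$ is small enough. Minimizing $D$ over all functions that are constant on $\Omega$ gives

$$
D\ge\operatorname{tr}C-\mathbb E[\|\hat x\|^2;\Omega^c]-\frac{\|\mathbb E[\hat x;\Omega]\|^2}{\mathbb P(\Omega)}\ge\operatorname{tr}C-\frac{\mathbb E[\|\hat x\|^2;\Omega^c]}{\mathbb P(\Omega)}.
$$

The second step uses $\mathbb E\hat x=0$ and Cauchy–Schwarz. The last fraction is at most $\varepsilon_T\eta^2$, where $\varepsilon_T\to0$ as $T\to\infty$. For large $T$, therefore,

$$\mathcal L\ge d+d\log(D/d)+c\eta^2\ge d+d\log\bar\gamma,$$

which is the energy at collapse. ∎

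**Lemma 4.** *Let $\xi^*$ be an isolated point of $\mathcal M_S$. Consider continuous activations $\pi$ as in (5), indexed by $\alpha$, and scales $0<\delta\le\alpha$ such that*

$$\pi(\delta u)=\alpha\varphi(u)+O(\alpha^2(1+|u|)),$$

*where $\varphi$ is a fixed continuous function of at most linear growth. Put $\Phi_j(w)=\mathbb E[x_j\varphi(w^\top z)]$. Suppose that, with the encoder of $\xi^*$, each $j\notin S$ has a compact set $B_j\subset\mathbb R^\kappa$ with $\max_{B_j}\Phi_j>\max_{\partial B_j}\Phi_j$. Then $\xi^*$ is a limit of local minima as $\alpha\to0$.*

*Proof.* Let $y$ collect all coordinates of $\xi$ except the rows outside $S$. Choose a closed box $Y$ around $y^*$ on which $y^*$ uniquely minimizes $\mathcal L_0$ with those rows set to zero. Shrink $Y$ so that the inequalities for $\Phi_j$ hold throughout with a uniform margin.

Minimize $\mathcal L$ over $y\in Y$ and $W_j^\top\in\delta B_j$ for $j\notin S$. On this compact set $\mathcal L=\mathcal L_0(y)+O(\alpha)$. So the minimizing $y$ tends to $y^*$ and is eventually interior.

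For $j\notin S$ and $W_j=\delta w^\top$, the only part of $D$ that involves $(W_j,b_j)$ is

$$
\mathbb E\big(x_j-b_j-\pi(\delta w^\top z)\big)^2\ge\operatorname{Var}\big(x_j-\pi(\delta w^\top z)\big)=C_{jj}-2\alpha\Phi_j(w)+O(\alpha^2).
$$

Equality holds at some $b_j=O(\alpha)$, which is admissible. For small $\alpha$, the margin therefore rules out $w\in\partial B_j$. The minimizer is interior, so it is a local minimum. ∎

### C.2 Proof of Proposition 2

Let $\xi^*\in\mathcal M_S$. If $W^*=0$, apply Lemma 3. Otherwise we check Lemma 4 with $\delta=\alpha^2$ and $\varphi=\phi$.

By (4), the vector $c_j=\mathbb E[x_jz]$ has entries $(Cw_k)_j/(\gamma+\|w_k\|^2)$, so $c_j\ne0$ by genericity. Since $\phi$ is odd, every real $u$ satisfies

$$\int_0^\infty\phi(tu)\,t^{-2}\,dt=c_\phi u,\qquad c_\phi=\int_0^\infty\phi(t)\,t^{-2}\,dt>0.$$

By Fubini's theorem,

$$
\int_0^\infty\Phi_j(tc_j)\,t^{-2}\,dt=c_\phi\|c_j\|^2>0.
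$$

So $\Phi_j$ is positive somewhere. Also $\Phi_j(w)\to0$ as $\|w\|\to\infty$, because $\mathbb P(|w^\top z|\le2)\to0$. A large ball therefore serves as $B_j$.

For the count, fix $j$ with $C_{jj}\ge\bar\gamma$. Genericity makes every entry of $C$ nonzero. So if $j\in S$ and $|S|\ge2$, the top eigenvalue of $C_{SS}$ exceeds $\bar\gamma$. By (2) and (3), $W^*\ne0$, and by genericity its nonzero rows are exactly $S$. These sets, together with $\mathcal M_\emptyset$, give $2^{d-1}$ distinct sets.

The global minimizers of $\mathcal L_0$ have no zero row, so every $S\ne[d]$ is suboptimal. ∎

### C.3 Proof of Proposition 3

The first assertion is Lemma 3.

*Part (a).* All entries of $C$ are positive. By the Perron–Frobenius theorem, each $C_{SS}$ has a simple top eigenvalue with a positive eigenvector. Lemma 4 with $S=[d]$ shows that the points of $\mathcal M_{[d]}$ are traps.

By Proposition 1, it remains to exclude a trap $\xi^*\in\mathcal M_S$ with $W^*\ne0$ and some $j\notin S$. Flipping the sign of $z$ if needed, assume $W^*\ge0$. Then $x_j^{(i)}\mu_i^*>0$ for every $i$.

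Consider configurations near $\xi^*$ with $W_j=w\ne0$, and put $T=\alpha/|w|$. Then

$$
\frac{\partial D}{\partial w}=\frac2n\sum_iE_{q_i}\Big[-(x_j^{(i)}-b_j)z+w|z|(|z|-T)\,;\,|z|>T\Big].
$$

Let $E_i^T$ denote expectation for $t=|z|$ under $q_i$, reweighted by $t$ and conditioned on $t>T$. The $i$th summand is a positive multiple of

$$
-(x_j^{(i)}-b_j)\,E_i^T\tanh(\mu_it/\sigma_i^2)+w\,E_i^T(t-T).
$$

Raising $T$ increases $t$ stochastically. The first term is therefore below a negative constant, uniformly in $T$. The logarithmic derivative of the density of $t$ is below $-1$ beyond a fixed point, so $E_i^T(t-T)$ is bounded uniformly in $T$.

Hence $\partial D/\partial w<0$ for $w\neq0$, in a neighborhood of $\xi^*$ that does not depend on $\alpha$. Since $D$ is continuous at $w=0$, it is strictly decreasing in $w$ there. This neighborhood contains no local minimum.

*Part (b).* Here $C$ is proportional to $M^2I+(N-2M+d)\mathbf 1\mathbf 1^\top$. For $|S|\le1$, the set $\mathcal M_S$ is total collapse. For $|S|\ge2$, it consists of two points, and we may take $W^*$ to be a positive multiple of $\mathbf 1_S$. This gives the count.

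Apply Lemma 4 with $\delta=\alpha$ and $\varphi=\pi_1$. For $j\notin S$, the derivative

$$\Phi_j'(w)=\mathbb E\big[x_jz\,;\,|z|>1/|w|\big]$$

is even in $w$. As $|w|\to\infty$, it tends to $\mathbb E[x_jz]>0$.

All the $q_i$ share one variance. As $w\to0$, the derivative is therefore dominated by the points with the largest $|\mu_i|$. These are the outliers with $k\in S$, since $M-|S|>|S|$. They have $x_j^{(i)}\mu_i<0$, so $\Phi_j'(w)<0$ for small $w\ne0$.

We can thus choose $w_-<0<w_+$ with $\Phi_j'(w_-)>0>\Phi_j'(w_+)$, and take $B_j=[w_-,w_+]$. ∎

## Appendix D: Proof of Proposition 5

*Step 1: reduction.* By (2)–(4), $\mathcal M_{\mathcal V}$ is upper semicontinuous in $\mathcal V$, and saturation is an open condition. Since $C$ has simple eigenvalues, $\lambda_1^{\mathcal V},\dots,\lambda_m^{\mathcal V}$ are distinct on a dense open set of subspaces. We may therefore assume that they are distinct, and that $\mathcal V=\operatorname{range}V^0$ for a $d\times m$ matrix whose entries are linearly independent over $\mathbb Q$.

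Put $y=(U,b,\log\gamma,\mu,\log\sigma)$. With $W=V^0U$, the energy $\mathcal L_0$ has an isolated minimizer $y^*$, and $U^*$ has rank $m$. Near $y^*$, the vector $u=Uz$ has a nondegenerate Gaussian density $g_i$ under $q_i$. Define

$$
R_j(u)=\frac1n\sum_i\big(x_j^{(i)}-b_j-V_j^0u\big)g_i(u).
$$

At $y^*$ this function is analytic. It is not identically zero, being negative where $V_j^0u$ is large.

*Step 2: anchor points.* Almost every choice of $u^1,\dots,u^m\in\mathbb R^m$ has the following properties.

- The points are linearly independent, and their $m^2$ coordinates are distinct. Call the set of these coordinates $\mathcal T$.
- At $y^*$, each $R_j(u^l)$ is nonzero. Call its sign $s_{jl}$.
- The numbers $a_{jl}=V_j^0u^l$ satisfy

$$
V_{j'}^0h\ne a_{jl}\quad\text{for all }h\in\mathcal T^m\text{ with }(j',h)\ne(j,u^l). \tag{12}
$$

To see (12), view the difference of its two sides as a linear form in the $m^2$ coordinates. The coefficient of $u^l_k$ is a sum of entries of $V^0_{j'}$, minus $V^0_{jk}$. By rational independence, these coefficients all vanish only if $j'=j$ and $h=u^l$.

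Fix such points. Choose $\beta>0$ and a closed box $Y$ around $y^*$ such that $y^*$ is the unique minimizer in $Y$, $U$ has rank $m$ on $Y$, and $s_{jl}R_j(u)\ge\beta$ whenever $y\in Y$ and $\|u-u^l\|_\infty\le\beta$.

*Step 3: the first activation.* Let $\alpha$ be small. Take $\pi^{(1)}$ smooth, equal to $t$ on $[t-\alpha/4,t+\alpha/4]$ for each $t\in\mathcal T$, and strictly increasing elsewhere. Let it equal the identity at distance more than $\alpha/2$ from $\mathcal T$. The sets $Q_l=\{u:\pi^{(1)}(u)=u^l\}$ are then disjoint cubes.

For $\chi\in[0,1]^{d\times m}$, let $\tilde{\mathcal L}(V,y,\chi)$ be the energy of the auxiliary decoder

$$
\tilde f_j=V_j\pi^{(1)}(u)+b_j+\alpha\sum_ls_{jl}\chi_{jl}\mathbf 1\{u\in Q_l\}.
$$

For $\|V-V^0\|\le\alpha$, we have $\tilde f_j=V_j^0u+b_j+O(\alpha)$ on $Q_l$. Consequently

$$
\frac{\partial\tilde{\mathcal L}}{\partial\chi_{jl}}\le-\frac{2\alpha}{\gamma}\big(\beta-O(\alpha)\big)\operatorname{vol}(Q_l)\le-\theta \tag{13}
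$$

for some $\theta=\theta(\alpha)>0$, uniformly in $V$, $y$ and $\chi$.

Choose a closed ball $\mathcal B$ around $V^0$, of positive radius at most $\alpha$, on which:

- the entries of $V$ remain nonzero;
- (12) persists with $V_{j'}$ in place of $V^0_{j'}$ on the left;
- $|\tilde{\mathcal L}(V,y,\mathbf 1)-\tilde{\mathcal L}(V^0,y,\mathbf 1)|\le\theta/2$ for all $y\in Y$.

*Step 4: the second activation.* Fix a smooth $H:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $H(0)=1$. For small $\delta$, put

$$
\pi^{(2)}(t)=t+\alpha\sum_{j,l}s_{jl}H\Big(\frac{t-a_{jl}}\delta\Big),\qquad \chi_{jl}(V)=H\Big(\frac{V_ju^l-a_{jl}}\delta\Big).
$$

By (12), the bumps are disjoint. Moreover, the true decoder agrees with $\tilde f$ at $\chi=\chi(V)$, except when $\pi^{(1)}(u)\notin\mathcal T^m$ and some $V_j\pi^{(1)}(u)$ lies within $\delta$ of some $a_{j'l}$.

This exceptional event has probability $o(1)$ as $\delta\to0$, uniformly on $\mathcal B\times Y$. Indeed, some $u_k$ must lie outside the flat intervals. Conditionally on $i$ and the other coordinates, $u_k$ has a bounded density, and $\pi^{(1)}(u_k)$ must fall in one of finitely many intervals of length $O(\delta)$. Off the flat intervals, $\pi^{(1)}$ is strictly increasing, and it is the identity outside a bounded set. The preimages there consequently have uniformly vanishing length.

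Since the two decoders differ by $O(\alpha)$ everywhere, it follows that

$$\mathcal L(V,y)=\tilde{\mathcal L}(V,y,\chi(V))+o(1)\quad\text{uniformly on }\mathcal B\times Y.$$

*Step 5: conclusion.* We have $\chi(V^0)=\mathbf 1$. Because the $u^l$ span $\mathbb R^m$, every $V\in\partial\mathcal B$ has some $\chi_{jl}(V)=0$ once $\delta$ is small. By (13),

$$
\mathcal L(V,y)\ge\mathcal L(V^0,y)+\theta/2-o(1)\qquad\text{on }\partial\mathcal B\times Y.
$$

Fix $\delta$ small enough. A minimizer over $\mathcal B\times Y$ then has $V$ in the interior of $\mathcal B$.

On this set we also have $\mathcal L(V,y)=\mathcal L_0(y)+O(\alpha)$, uniformly in $\delta$. For small $\alpha$, the minimizing $y$ is therefore interior and close to $y^*$. This is the required local minimum, and its decoder is $O(\alpha)$-affine with affine part $(VU,b)$. ∎

## Appendix E: Proof of Proposition 6

*Part (a).* First consider the flow of $\mathcal L_0$. Its trajectories are bounded by Lemma 1. Bounded gradient trajectories of a real-analytic function converge to critical points (Łojasiewicz, 1984). By Lemma 1, every critical point outside $\mathcal M_{[d]}$ has a negative Hessian eigenvalue.

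We use the following result of Lee et al. (2019). For a $C^1$ map with everywhere invertible derivative, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set. Applied to the time-one map, it shows that almost every trajectory converges to some $\xi^*\in\mathcal M_{[d]}$.

The set $Z_j=\{W_j=0\}$ has codimension $\kappa$. The points whose trajectories meet it lie in the image of an open subset of $Z_j\times\mathbb R$ under the smooth backward flow. Since $\kappa\ge2$, this image is null. By genericity, $\xi^*$ has no zero row either.

Almost every trajectory therefore has a compact neighborhood that avoids all the $Z_j$. On that neighborhood, the estimate of Appendix B.2 shows that $\mathcal L$ is smooth and that $\mathcal L-\mathcal L_0$ is $O(\alpha)$ in $C^2$.

Choose a closed ball $\mathcal B$ around $\xi^*$ inside this neighborhood, of radius at most $\varepsilon$. Since $\xi^*$ is an isolated minimizer, we can arrange that $\mathcal L_0\ge\mathcal L_0(\xi^*)+3\beta$ on $\partial\mathcal B$ for some $\beta>0$.

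At some finite time, the affine trajectory is in the interior of $\mathcal B$ with energy below $\mathcal L_0(\xi^*)+\beta$. For small $\alpha$, Grönwall's inequality puts the perturbed trajectory in $\mathcal B$ at that time, with

$$\mathcal L<\mathcal L_0(\xi^*)+2\beta<\min_{\partial\mathcal B}\mathcal L.$$

Since $\mathcal L$ does not increase along its flow, the trajectory never leaves $\mathcal B$.

*Part (b).* The activation $\rho_\alpha$ is locally constant outside a set that has measure $O(\alpha)$ in each bounded interval. Each of the finitely many pre-activations $u_{ij}=W_jz^{(i)}$ has a density. With probability tending to one, none of them lies in that set.

In that case the AE loss is independent of $W$ and the codes near their initial values, for every $b$. It is a strictly convex quadratic in $b$, and the claim follows. ∎

*Strict AE minima.* Take weights and codes for which the $u_{ij}$ are distinct and the affine residuals $r_{ij}$, at the optimal $b$, are nonzero. Choose a smooth $\pi$ within $\alpha$ of the identity with $\pi(u_{ij})=u_{ij}$. Give it a strict local maximum at $u_{ij}$ if $r_{ij}>0$, and a strict local minimum otherwise.

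Let a small perturbation change the activations by $\Delta_{ij}$ and the bias by $\Delta b$. Since $\sum_ir_{ij}=0$, the loss changes by

$$\frac1n\sum_{i,j}\big[-2r_{ij}\Delta_{ij}+(\Delta_{ij}+\Delta b_j)^2\big].$$

This is positive unless $b$ and all the $u_{ij}$ are unchanged.

## References

- J. Bochnak, M. Coste, M.-F. Roy. *Real Algebraic Geometry.* Springer, 1998.
- B. Dai, Y. Wang, J. Aston, G. Hua, D. Wipf. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *JMLR* 19, 2018.
- B. Dai, Z. Wang, D. Wipf. The usual suspects? Reassessing blame for VAE posterior collapse. arXiv:1912.10702, 2019.
- S. Damm, D. Forster, D. Velychko, Z. Dai, A. Fischer, J. Lücke. The ELBO of variational autoencoders converges to a sum of entropies. *AISTATS*, 2023.
- D. Doutsas, B. Figliuzzi. Beyond Gaussian and Dirichlet β-VAEs: Critical thresholds for the local stability of posterior collapse. arXiv:2612.25602, 2026.
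- C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
- D. Kingma, M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.
- J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.
- Z. Li. Residual spectral instabilities in representation learning. arXiv:2610.11257, 2026.
- Z. Li, F. Zhang, Z. Zhang, Y. Chen. Posterior collapse as a phase transition in variational autoencoders. arXiv:2510.01621, 2025.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria 1982–1983*, Bologna, 1984.
- Y. Lu, X. Zhu, T. He, D. Wipf. Sparse autoencoders, again? *ICML*, 2025.
- J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.
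- D. Rezende, S. Mohamed, D. Wierstra. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.
- M. Rolinek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). *CVPR*, 2019.
- M. Tipping, C. Bishop. Probabilistic principal component analysis. *JRSS B* 61, 1999.
- Z. Wang, L. Ziyin. Posterior collapse of a linear latent variable model. *NeurIPS*, 2022.
- D. Wipf. Marginalization is not marginal: No bad VAE local minima when learning optimal sparse representations. *ICML*, 2023.
- C. Yun, S. Sra, A. Jadbabaie. Small nonlinearities in activation functions create bad local minima in neural networks. *ICLR*, 2019.
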